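# Can Byzantine Agents Choose the Minimizer? A Curvature Threshold in Nonconvex Federated Learning with 2f-Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under $2f$-redundancy and the Polyak–Łojasiewicz (PL) condition, a server can find a minimizer of the honest cost even though $f$ of its $N$ agents are Byzantine. A PL function may have a continuum of minimizers, so we ask whether the attackers can be kept from influencing which one is returned. The answer depends on the initial distance $r$ to the solution set. Let $\mu$ be the PL constant and $L_2$ the Lipschitz constant of the Hessians. If $r\le\mu/(80L_2)$, a randomized method finds the nearest minimizer under every attack. Its cost per agent is polylogarithmic in the accuracy and independent of $N$ and of the dimension. If $r$ exceeds a universal multiple of $\mu/L_2$, every randomized method whose cost is subexponential in the dimension can be displaced by order $rf/N$, for every condition number above one. Our method attains this order.

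## I. Introduction

A federated learning system is usually called resilient if faulty agents cannot stop it from minimizing the honest cost. When the minimizer is unique, this determines the trained model. In overparameterized problems it does not. Two minimizers fit the honest data equally well, yet they may behave very differently on other inputs.

Consider a trusted server and $N$ agents, of which at most $f$ are Byzantine, where $1\le f<N/2$. Each agent $i$ in the honest set $\mathcal H$ holds a cost $q^i:\mathbb R^d\to\mathbb R$. Write
$$q=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}q^i,\qquad \mathcal X^*=\operatorname{argmin}q\neq\emptyset,\qquad \delta(x)=\operatorname{dist}(x,\mathcal X^*).$$
The Byzantine set is fixed and unknown. Its members know everything except the server's future random choices.

**Definition 1 ($2f$-redundancy [2]).** The honest costs are $2f$-redundant if $\operatorname{argmin}\sum_{i\in\mathcal S}q^i=\mathcal X^*$ whenever $\mathcal S\subseteq\mathcal H$ and $|\mathcal S|\ge N-2f$.

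Dutta, Doan and Reed [1] extended the analysis of the comparative elimination (CE) filter from strongly convex costs to PL costs. In this extension $\mathcal X^*$ need no longer be a point, and it may be curved. Section IV shows that attackers can then move the limit of CE along $\mathcal X^*$. This suggests the following problem.

**Attack-independent selection problem.** Run an algorithm twice, with the same honest costs, initial point $\bar x_0$ and server randomness, against two attacks. Call the outputs $\hat x$ and $\hat x'$. The *steering error* is the supremum of $\mathbb E\|\hat x-\hat x'\|$ over pairs of attacks. How small can it be for an efficient algorithm whose output is close to $\mathcal X^*$?

**The main contribution** is an answer that is tight up to constants. Let $r=\delta(\bar x_0)$. For a fixed condition number $\kappa>1$ and large dimension, the least achievable steering error is
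$$\text{arbitrarily small if } r\le\frac{\mu}{80L_2},\qquad\quad \Theta_\kappa\Big(\frac fN\,r\Big)\ \text{ if } r\ge\frac{C_0\,\mu}{L_2}.$$
Here $C_0$ is universal, so the location of the threshold does not depend on $N$, $f$, $d$ or $\kappa$. The second case includes the class studied in [1], where nothing is assumed about Hessians.

### A. Related work

The analyses of CE in [1], [3], [4] bound the optimality gap, or the distance to a minimizer taken to be unique. The guarantees for overparameterized or heterogeneous data in [5], [6] concern function values and gradient norms. The accelerated methods of [7] assume strong convexity. None of these results determines which point of $\mathcal X^*$ is reached. Backdoor attacks [8] and poisoning in high dimension [9] show why this matters. A related notion is reproducibility under inexact oracles, studied for convex problems in [10].

The proofs borrow several ideas. The local geometry of PL minimizers is known [11], and inequality (7) below is Federer's estimate for sets of positive reach [12]. Our relays resemble the randomized Kaczmarz method [13], repeated until a clean sample appears as in RANSAC [14]. Testing against a random vector goes back to Freivalds [15]. The first phase adapts a stability argument for SGD [16], and hiding a random direction is standard in oracle lower bounds [17]. The ingredients we believe to be new are a test that detects tiny tangential components despite Byzantine helpers, and two PL costs that share a solution set but reveal disjoint parts of it.

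## II. Federated local gradient method with tested updates

The method uses exact gradients and the constants $L$, $\mu$ and $\kappa=L/\mu$ of Section III. Phase 1 approaches $\mathcal X^*$ while following few agents. Phase 2 slides along $\mathcal X^*$ toward the minimizer nearest to where Phase 1 ended.

Throughout, $C$ denotes a large universal constant that may change between occurrences. For an accuracy $\varepsilon\in(0,1/2)$, set
$$b=\lceil C\log(2\kappa/\varepsilon)\rceil,\quad \mathcal T=\lceil10\kappa\rceil,\quad s=\lceil20\kappa\log(24\kappa b)\rceil,\quad M=\lceil2be^{s/(3\kappa)}\rceil,$$
$$J=3b,\quad\gamma=\frac1{4J},\quad\nu=2e^{-0.45s/\kappa},\quad\omega=\Big(\frac{\gamma}{4M}\Big)^J,\quad\zeta=\frac{\omega}{36\kappa s\mathcal T}.$$
When the agents report gradients at $x$, let $\tau(x)$ be the $(f+1)$-th largest reported norm.

**Algorithm 1** (input: $\bar x_0$, $\varepsilon$ and an integer $S\ge0$)

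1. *Phase 1.* For $t=0,\dots,S-1$, collect the gradients at $\bar x_t$, and let $g$ be the report of a uniformly random agent. Replace $g$ by $0$ if $\|g\|>2\kappa\tau(\bar x_t)$. Set $\bar x_{t+1}=\bar x_t-g/(4L\kappa^2)$.
2. Put $a=\bar x_S$ and $\bar r=2\tau(a)/\mu$. If $\bar r=0$, return $a$. Otherwise put $h=\zeta\bar r/(2\kappa)$, $\vartheta=\zeta h/2$ and $y_0=\mathrm{CE}(a)$.
3. *Phase 2.* For $k=0,\dots,b-1$, compute $x=y_k+\mathrm{Project}(a-y_k)$ with base point $y_k$. If $\|x-a\|>2\bar r$, reset $x=a$. Set $y_{k+1}=\mathrm{CE}(x)$.
4. Return $\hat x=y_b$.

**CE$(x)$.** Collect the gradients at $x$, and return $x$ if $2\tau(x)/\mu\le\vartheta$. Otherwise discard the $f$ longest reports, subtract $1/(LN)$ times the sum of the others from $x$, and repeat.

**Local updates.** At a base point $y$, agent $i$ uses the finite difference
$$\hat G_i(u)=\frac{\|u\|}{Lh}\nabla q^i\Big(y+\frac{hu}{\|u\|}\Big),\qquad \hat G_i(0)=0.$$
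Its *local update* of $u$ is the result of $\mathcal T$ steps $u\leftarrow u-\hat G_i(\hat G_i(u))$. The map is applied twice because an honest Hessian may be indefinite, even on $\mathcal X^*$. Let $\hat\tau(u)$ be the $(f+1)$-th largest reported value of $\|\hat G_i(u)\|$.

**Project$(g)$.** Start from $v=g$ and repeat the following $\lceil2\kappa b\rceil$ times, stopping early if $v=0$. Ask a uniformly random agent for its local update $w$ of $v$. Replace $v$ by $w$ if $\|w\|\le(1+\omega)\|v\|$ and $(v-w)/(3\|v\|)$ passes Test. Return the final $v$.

**Test$(m)$.** The vector $m$ passes if it passes $b$ successive trials. A trial starts from $u_0=m$ and does the following for $t=0,\dots,J-1$.

1. Run $M$ relays. A relay passes $u_t$ through the local updates of $s$ independently and uniformly drawn agents. Call the results $w_1,\dots,w_M$.
2. Replace $w_j$ by $0$ unless
$$\|w_j\|\le2\|u_t\|\quad\text{and}\quad\hat\tau(w_j)\le2\kappa\nu\,\hat\tau(u_t)+\frac{\omega}{3\kappa}\|u_t\|.\tag{1}$$
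3. Only then draw independent $\xi_j$, uniform on $[-1,1]$, and set $u_{t+1}=\sum_j\xi_jw_j$.

The trial is passed if $|\langle m,u_J\rangle|\le3(\gamma/2)^J$.

Honest updates are almost normal to $\mathcal X^*$, and Test checks this property. Rule (1) forces the normal part of $u_t$ to shrink quickly. The random weights prevent the attackers from cancelling the tangential part as quickly.

## III. Main results

We assume $2f$-redundancy throughout. The first two assumptions are those of [1], written for a set of minimizers.

**Assumption 1.** Each honest gradient $\nabla q^i$ is $L$-Lipschitz.

**Assumption 2.** For some $\mu\in(0,L]$ and all $x$,
$$\|\nabla q(x)\|^2\ge2\mu\,(q(x)-\min q)\ge\mu^2\delta(x)^2.$$

**Assumption 3.** Each honest Hessian $\nabla^2q^i$ is $L_2$-Lipschitz in operator norm, where $L_2\in(0,\infty]$. The value $L_2=\infty$ means that nothing is assumed.

The upper bound uses the same fault condition as [1]:
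$$\frac f{N-f}\le\frac{\mu}{3L}.\tag{2}$$

**Theorem 1.** *Let Assumptions 1–3 and (2) hold, and let $r=\delta(\bar x_0)$. In both cases below, Algorithm 1 uses $\operatorname{poly}(\kappa,\log(1/\varepsilon))$ rounds and gradient evaluations per agent, and $\mathbb E\,\delta(\hat x)\le\varepsilon r$ under every attack.*

*(a) Suppose $r\le\mu/(80L_2)$, and take $S=0$. Then $\bar x_0$ has a unique nearest minimizer $x^\dagger$, and under every attack*
$$\mathbb E\|\hat x-x^\dagger\|\le\varepsilon r.$$
*In particular, the steering error is at most $2\varepsilon r$.*

*(b) Let $r$ and $L_2$ be arbitrary. Take $S=\lceil16\kappa^3\log(80\kappa^2/\varepsilon)\rceil$ if $f/N\le1/(8\kappa^2)$, and $S=0$ otherwise. Then the steering error is at most $(C\kappa^7f/N+\varepsilon)\,r$.*

The next theorem covers every algorithm that accesses the costs through values and derivatives at query points, whichever minimizer it aims for.

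**Theorem 2.** *There is a universal constant $C_0$, and for every $\kappa=L/\mu>1$ a constant $c>0$, with the following property. Let $1\le f<N/2$, $d\ge1/c$, and let $r>0$ satisfy $r\ge C_0\mu/L_2$. Consider a randomized algorithm that makes at most $e^{cd}$ queries in total. Suppose that $\mathbb P(\delta(\hat x)\le r/40)\ge2/3$ on every instance satisfying Assumptions 1–3 with $\delta(\bar x_0)=r$. Then on some such instance its steering error is at least $c\,rf/N$.*

**Remark 1.** In the proof of Theorem 2 the attackers follow the protocol, using costs that have the correct solution set. The bound holds for the Wasserstein distance between the two output distributions, so it does not depend on how the runs are coupled.

**Remark 2.** When $L_2<\infty$, the attackers usually have no effect even from far away. Let $f/N\le1/(8\kappa^2)$ and $D=L_2r/\mu\ge1/80$, and take $S=\lceil16\kappa^3\log(80\sqrt\kappa DN/f)\rceil$. By (10) below and Markov's inequality, with probability at least $1-(S+1)f/N$ Phase 1 draws only honest agents and ends within $\mu/(80L_2)$ of $\mathcal X^*$. Part (a) then applies from a point that does not depend on the attack. This probability is independent of $\varepsilon$.

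**Remark 3.** The bounds match in $f/N$ and $r$, but not in $\kappa$. The polynomial in Theorem 1 is not optimized, and that theorem does not cover gradient noise.

## IV. An example

We give an exact calculation in place of simulations. Let $N-f$ honest agents all hold $\frac12\operatorname{dist}(x,K)^2$, where $K$ is a nonzero proper subspace. In local gradient descent with the CE filter and a constant step size below one, each honest agent moves a fixed fraction $\lambda$ of the way to $K$.

Let the $f$ attackers report a move half as long, in a fixed unit direction $e\in K$. They all survive the filter. In each round the distance $\delta$ to $K$ falls by $\lambda\delta(N-2f)/(N-f)$, while the iterate moves by $\lambda\delta f/(2(N-f))$ along $e$. The limit is therefore
$$x^\dagger+\frac{f\,r}{2(N-2f)}\,e.$$
For $N=50$ and $f=10$, values used in [1], the attackers move the model by $r/6$ in any direction of $K$ they choose, and the honest cost still tends to zero. Here every $L_2>0$ is admissible, so Algorithm 1 with $S=0$ approximates $x^\dagger$ from any initial point.

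## References

[1] A. Dutta, T. T. Doan, J. H. Reed, "Resilient federated learning under Byzantine attack in distributed nonconvex optimization with 2-f redundancy," arXiv:2312.10189.

[2] N. Gupta, N. H. Vaidya, "Fault-tolerance in distributed optimization: The case of redundancy," PODC, 2020.

[3] N. Gupta, T. T. Doan, N. Vaidya, "Byzantine fault-tolerance in federated local SGD under 2f-redundancy," IEEE Trans. Control Netw. Syst., 2023.

[4] A. Dutta, T. T. Doan, "Resilient two-time-scale local stochastic gradient descent for Byzantine federated learning," arXiv:2409.03092.

[5] S. P. Karimireddy, L. He, M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," ICLR, 2022.

[6] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," NeurIPS, 2023.

[7] R. Gaucher, A. Dieuleveut, H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," arXiv:2602.03329.

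[8] E. Bagdasaryan et al., "How to backdoor federated learning," AISTATS, 2020.

[9] L.-N. Hoang, "The poison of dimensionality," arXiv:2409.17328.

[10] K. Ahn et al., "Reproducibility in optimization: Theoretical framework and limits," NeurIPS, 2022.

[11] Q. Rebjock, N. Boumal, "Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions," Math. Program., 2024.

[12] H. Federer, "Curvature measures," Trans. Amer. Math. Soc., 1959.

[13] T. Strohmer, R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," J. Fourier Anal. Appl., 2009.

[14] M. Fischler, R. Bolles, "Random sample consensus," Commun. ACM, 1981.

[15] R. Freivalds, "Probabilistic machines can use less running time," IFIP Congress, 1977.

[16] M. Hardt, B. Recht, Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," ICML, 2016.

[17] B. Woodworth, N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

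## V. Appendix

### A. Preliminaries for Theorem 1

Let $n=|\mathcal H|$. By (2), $f/n\le1/(3\kappa)$ and $n/N\ge3/4$. Redundancy for $\mathcal H$ and $\mathcal H\setminus\{i\}$ shows that $\nabla q^i$ vanishes on $\mathcal X^*$, so $\|\nabla q^i(x)\|\le L\delta(x)$. Put $V=\sqrt{2(q-\min q)/\mu}$. Then $\delta\le V\le\sqrt\kappa\,\delta$ and $\|\nabla q\|\ge\mu V$.

One of the $f+1$ longest reports is honest, so $\tau\le L\delta$. At most $f$ honest gradients are longer than $\tau$, so $n\mu\delta\le fL\delta+n\tau$. Hence
$$\delta(x)\le2\tau(x)/\mu\le2\kappa\,\delta(x).\tag{3}$$

**Lemma 1.** *$\mathrm{CE}(x)$ stops after $O(\kappa\log(2+\kappa\delta(x)/\vartheta))$ rounds. Its output $y$ satisfies $\delta(y)\le\vartheta$ and $\|y-x\|\le6\sqrt\kappa\,\delta(x)$.*

*Proof.* A step drops at most $f$ honest reports and keeps at most $f$ Byzantine ones. All of these have norm at most $L\delta(x)$. Thus, with $\alpha=n/(NL)$,
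$$x^+=x-\alpha(\nabla q(x)+e),\qquad\|e\|\le\tfrac23\mu\delta(x)\le\tfrac23\|\nabla q(x)\|.\tag{4}$$
Smoothness gives
$$q(x)-q(x^+)\ge\tfrac\alpha2\big(\|\nabla q(x)\|^2-\|e\|^2\big)\ge\tfrac{5\alpha}{18}\|\nabla q(x)\|^2.$$
So $V^2$ contracts by the factor $1-5/(12\kappa)$, and (3) gives the first two claims. The same inequality gives $V(x)-V(x^+)\ge\frac{5\alpha}{18}\|\nabla q(x)\|\ge\|x^+-x\|/6$. Summing proves the last claim. ∎

Each call of CE in Algorithm 1 starts within $2\bar r$ of $a$, hence within $3\bar r$ of $\mathcal X^*$. So in every execution
$$\delta(\hat x)\le\zeta\,\delta(a),\qquad\|\hat x-a\|\le40\kappa^{3/2}\delta(a).\tag{5}$$
Since $s$, $\mathcal T$, $M$ and $\log(1/\zeta)$ are polynomial in $\kappa$ and $b$, the cost bound in Theorem 1 also follows.

Now let $R=\mu/L_2>0$. For $y\in\mathcal X^*$, let $P_y$ be the orthogonal projection onto $\ker\nabla^2q(y)$, and let $\Pi_y=I-P_y$. Vectors in the range of $\Pi_y$ are called *normal at $y$*.

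**Lemma 2.** *For $y,y'\in\mathcal X^*$ and $i\in\mathcal H$, we have $\nabla^2q(y)\succeq\mu\Pi_y$, $\nabla^2q^i(y)P_y=0$, and*
$$\|\Pi_y(y'-y)\|\le\frac{\|y'-y\|^2}{2R},\qquad\|P_y\Pi_{y'}\|\le\frac{\|y'-y\|}R.\tag{6}$$
*If $\delta(x)\le R/6$, then $x$ has a unique nearest minimizer $\pi(x)$, the vector $x-\pi(x)$ is normal at $\pi(x)$, and $\|\pi(\mathrm{CE}(x))-\pi(x)\|\le6\delta(x)$.*

*Proof.* Let $H=\nabla^2q(y)\succeq0$. Expanding the PL inequality along an eigenvector with eigenvalue $\lambda$ gives $\lambda^2\ge\mu\lambda$. Hence $H\succeq\mu\Pi_y$.

For $t\in\ker H$ we have $\mu\delta(y+t)\le\|\nabla q(y+t)\|\le L_2\|t\|^2/2$. So $\|\nabla q^i(y+t)\|=O(\|t\|^2)$, which forces $\nabla^2q^i(y)t=0$. The bound $\delta(y+t)=O(\|t\|^2)$ also shows that $x-y$ is normal whenever $y$ is a nearest minimizer to $x$.

Since $\nabla q(y')=0$, we have $\|H(y'-y)\|\le L_2\|y'-y\|^2/2$, which gives the first bound in (6). A unit normal at $y'$ equals $\nabla^2q(y')z$ for some $z$ with $\|z\|\le1/\mu$. Its image under $P_y$ is $P_y(\nabla^2q(y')-H)z$, which gives the second.

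If $u,u'$ are normal at $y,y'$ and have norm at most $R/2$, then (6) yields $\langle u-u',y-y'\rangle\ge-\|y-y'\|^2/2$. Therefore
$$\|y-y'\|\le2\|(y+u)-(y'+u')\|.\tag{7}$$
This proves uniqueness of $\pi(x)$.

Finally, take $y=\pi(x)$ in (4). Then $x^+=y+(I-\alpha H)(x-y)-\alpha e'$, where
$$\|e'\|\le\tfrac23\mu\delta(x)+\tfrac12L_2\delta(x)^2\le\tfrac34\mu\delta(x).$$
The vector $(I-\alpha H)(x-y)$ is normal at $y$ and has norm at most $(1-\alpha\mu)\delta(x)$. So $\delta(x^+)\le(1-\alpha\mu/4)\delta(x)$, and (7) gives
$$\|\pi(x^+)-\pi(x)\|\le\tfrac32\alpha\mu\delta(x)\le6\big(\delta(x)-\delta(x^+)\big).$$
Summing over the steps completes the proof. ∎

### B. Analysis of Test and Project

Assume $0<\delta(a)\le R/80$. Fix a base point $y$ with $\delta(y)\le\vartheta$. Write $y^*=\pi(y)$, $P=P_{y^*}$, $\Pi=I-P$ and $\beta=2^{-b}$, and note that $\omega\le\beta$. For honest $i$, define
$$G_i=\nabla^2q^i(y^*)/L,\qquad Q_i=(I-G_i^2)^{\mathcal T}.$$
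By Lemma 2, $Q_i$ is a contraction that commutes with $P$ and satisfies $PQ_i=P$. We record three estimates.

*Finite differences.* Since $h\le\zeta\delta(a)$,
$$\|\hat G_i(u)-G_iu\|\le\Big(\frac\vartheta h+\frac{L_2h}{2L}\Big)\|u\|\le\zeta\|u\|.$$
One local step therefore has relative error at most $3\zeta$. After at most $s$ honest local updates of $u$, the result differs from the corresponding product of the $Q_i$ applied to $u$ by at most $((1+3\zeta)^{s\mathcal T}-1)\|u\|\le\omega\|u\|/(6\kappa)$.

*Size of the normal part.* The argument for (3) gives
$$\hat\tau(u)\le\|\Pi u\|+\zeta\|u\|,\qquad\|\Pi u\|\le2\kappa\big(\hat\tau(u)+\zeta\|u\|\big).\tag{8}$$

*Contraction.* For $|\lambda|\le1$ we have $(1-\lambda^2)^{2\mathcal T}\le1-\lambda+1/(10\kappa)$. This is trivial for $\lambda\le1/(10\kappa)$. For larger $\lambda$ it follows from
$$(1-\lambda^2)^{2\mathcal T-1}\le\frac1{1+(2\mathcal T-1)\lambda^2}\le\frac1{1+\lambda}.$$
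Applying it to the eigenvalues of each $G_i$ and averaging gives
$$\frac1n\sum_{i\in\mathcal H}\|Q_i\Pi u\|^2\le\Big(1-\frac{0.9}\kappa\Big)\|\Pi u\|^2.\tag{9}$$

**Lemma 3.** *Let $\|m\|\le1$. Under every attack, $m$ passes Test surely if $\|Pm\|\le\omega$, and with probability at most $\beta$ if $\|Pm\|\ge\beta$.*

*Proof.* Consider one level of a trial, with current vector $u$. By (1), (8) and $3\zeta\le\omega/(6\kappa)$, after the filtering step every $w_j$ satisfies
$$\|w_j\|\le2\|u\|,\qquad\|\Pi w_j\|\le4\kappa^2\nu\|\Pi u\|+\omega\|u\|.$$
The choice of $s$ gives $4\kappa^2\nu M\le24\kappa^2be^{-s/(10\kappa)}\le\gamma/2$. Hence $\|u_t\|\le(2M)^t$ and
$$\|\Pi u_J\|\le(\gamma/2)^J+\omega(2M)^J=2(\gamma/2)^J.$$
If $\|Pm\|\le\omega$, then $|\langle m,u_J\rangle|\le\omega\|u_J\|+\|\Pi u_J\|\le3(\gamma/2)^J$. This proves the first claim.

Call a relay *good* if its agents $i_1,\dots,i_s$ are all honest and $\|Q_{i_s}\cdots Q_{i_1}\Pi u\|\le\nu\|\Pi u\|$. Given $u$, this depends only on the server's draws. All $s$ agents are honest with probability $(n/N)^s\ge e^{-s/(3\kappa)}$. Given that, the relay is good with probability at least $3/4$, by (9) and Markov's inequality. So a good relay exists except with probability at most $e^{-b}$.

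The output $w$ of a good relay satisfies $\|w\|\le2\|u\|$ and $\|Pw-Pu\|\le\omega\|u\|$. It survives (1), because (8) and $2\kappa\nu\le1$ give
$$\hat\tau(w)\le\nu\|\Pi u\|+\Big(\frac\omega{6\kappa}+2\zeta\Big)\|u\|\le2\kappa\nu\,\hat\tau(u)+\frac\omega{3\kappa}\|u\|.$$

Now suppose $\|Pm\|\ge\beta$. Put $e=Pm/\|Pm\|$ and $A_t=|\langle e,u_t\rangle|$. At level $t$, condition on all the $w_j$ and on every weight except that of one good relay $w$. The remaining weight is uniform on $[-1,1]$, so $A_{t+1}\ge\gamma|\langle e,w\rangle|$ except with probability at most $\gamma$. Thus, with probability at least $1-J(\gamma+e^{-b})\ge1/2$,
$$A_{t+1}\ge\gamma\big(A_t-\omega(2M)^t\big)\quad\text{for all }t<J.$$
On this event $A_J/\gamma^J\ge\beta-\omega(2M/\gamma)^J=\beta-2^{-J}$. Since $2^{-J}=\beta^3$ and $\beta<1/6$,
$$|\langle m,u_J\rangle|\ge\beta A_J-\|\Pi u_J\|\ge\gamma^J(\beta^2-3\beta^3)>3(\gamma/2)^J.$$
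So each trial rejects with conditional probability at least $1/2$, which proves the second claim. ∎

**Lemma 4.** *Under every attack, $\mathbb E\|\mathrm{Project}(g)-Pg\|\le2^{-b/3}\|g\|$.*

*Proof.* Normalize $\|g\|=1$. Let $v_0,\dots,v_I$ be the iterates, where $I=\lceil2\kappa b\rceil$ and the sequence stays at $0$ after an early stop. Then $\|v_t\|\le(1+\beta)^I\le2$. Let $E_t$ be the event that no $m$ with $\|Pm\|\ge\beta$ passes Test during the first $t$ steps. By Lemma 3, $\mathbb P(E_I^c)\le I\beta$. On $E_I$ we have $\|Pv_I-Pg\|\le6I\beta$.

An honest update is always accepted, by Lemma 3, and it gives $\|\Pi v_{t+1}\|^2\le\|Q_i\Pi v_t\|^2+12\beta$. On $E_{t+1}$, an accepted Byzantine update satisfies
$$\|\Pi v_{t+1}\|^2\le(1+\beta)^2\|v_t\|^2-\|Pv_t\|^2+6\beta\|v_t\|^2\le\|\Pi v_t\|^2+36\beta.$$
A rejected update changes nothing. By (9) and $n/N\ge3/4$,
$$\mathbb E\big[\|\Pi v_{t+1}\|^2\mathbf 1_{E_{t+1}}\big]\le\Big(1-\frac1{2\kappa}\Big)\mathbb E\big[\|\Pi v_t\|^2\mathbf 1_{E_t}\big]+36\beta.$$
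Hence $\mathbb E[\|\Pi v_I\|^2\mathbf 1_{E_I}]\le73\kappa\beta$. Altogether $\mathbb E\|v_I-Pg\|\le9I\beta+\sqrt{73\kappa\beta}$, which is at most $2^{-b/3}$ by the choice of $b$. ∎

### C. Proof of Theorem 1

*Part (a).* Here $a=\bar x_0$, and the case $r=0$ is trivial. Put $\eta=2^{-b/6}\le1/22$, $x^\dagger=\pi(a)$ and $D_k=\|\pi(y_k)-x^\dagger\|$. Lemma 2 gives $D_0\le6r$. By Lemma 4 and Markov's inequality, with probability at least $1-b\eta$ every call of Project has error at most $\eta\|a-y_k\|$. We work on this event.

Suppose $D_k\le8r$, and let $y^*=\pi(y_k)$. Since $\vartheta\le\eta r$ and $\|a-y_k\|\le10r$, the point $x$ computed in step 3 lies within $11\eta r$ of
$$y^*+P_{y^*}(a-y^*)=x^\dagger+\Pi_{y^*}(y^*-x^\dagger)+P_{y^*}(a-x^\dagger).$$
The vector $a-x^\dagger$ is normal at $x^\dagger$. So (6) and $r\le R/80$ give
$$\|x-x^\dagger\|\le\frac{D_k^2}{2R}+\frac{D_kr}R+11\eta r\le\frac{D_k}{16}+11\eta r\le r.$$
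In particular $x$ is not reset. Since $\|\pi(x)-x^\dagger\|\le2\|x-x^\dagger\|$, Lemma 2 gives
$$D_{k+1}\le8\|x-x^\dagger\|\le D_k/2+88\eta r\le8r.$$
By induction, $\|\hat x-x^\dagger\|\le183\eta r$. Using (5) outside the event,
$$\mathbb E\|\hat x-x^\dagger\|\le(183+41\kappa^{3/2}b)\,\eta r\le\varepsilon r.$$

*Part (b).* If $f/N>1/(8\kappa^2)$, both claims follow from (5). Otherwise consider a step of Phase 1. By (3), an honest report is never replaced by $0$, and its norm is at most $\kappa\|\nabla q\|$. Any report that is used has norm at most $2\kappa L\delta\le2\kappa^2\|\nabla q\|$. Conditionally on the past, therefore,
$$\mathbb E\langle\nabla q,g\rangle\ge\tfrac12\|\nabla q\|^2,\qquad\mathbb E\|g\|^2\le2\kappa^2\|\nabla q\|^2.$$
By smoothness, $q$ falls in expectation by at least $\|\nabla q\|^2/(16L\kappa^2)$. With $V_t=V(\bar x_t)$, the PL and Jensen inequalities give
$$\mathbb E[V_{t+1}\mid\text{past}]\le\Big(1-\frac1{16\kappa^3}\Big)V_t,\qquad V_0\le\sqrt\kappa\,r.\tag{10}$$
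Together with (5), this proves $\mathbb E\,\delta(\hat x)\le\varepsilon r$. Every step also satisfies $\|\bar x_{t+1}-\bar x_t\|\le V_t/2$, and hence $V_{t+1}\le\frac32\sqrt\kappa\,V_t$.

Let $T$ be the first step at which a Byzantine agent is drawn, with $T=S$ if there is none. The point $\bar x_T$ is the same under all attacks, so it suffices to bound $\mathbb E\|\hat x-\bar x_T\|$.

On $\{T=t\}$ with $t<S$, sum the remaining steps using (10), and bound the rest of the run by (5). The conditional expectation of $\|\hat x-\bar x_t\|$ is then at most $C\kappa^{7/2}V_t$. Moreover,
$$\sum_{t<S}\mathbb E[V_t\mathbf 1_{T=t}]\le\frac fN\sum_{t<S}\mathbb EV_t\le16\kappa^{7/2}\frac fN\,r.$$
The event $\{T=S\}$ contributes at most $40\kappa^{3/2}\mathbb EV_S\le\varepsilon r/2$. Adding the bounds for the two attacks finishes the proof. ∎

### D. Proof of Theorem 2

We glue a solution set from two slightly tilted hyperboloids, and give two costs that each reveal only one of them. Take $\bar x_0=0$, and let $\theta\in(0,1/4]$ be small in terms of $\kappa$. The constants $C$ and those in $O(\cdot)$ do not depend on $\theta$ or $d$.

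*Step 1: the two costs.* Fix a smooth odd function $\varphi:\mathbb R\to[-1,1]$ equal to $1$ on $[1/4,\infty)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Define $m(t,y)=t\varphi(t/|y|)$, with $m(t,0)=|t|$, and
$$\Phi(\ell,t,y)=\big(m(t,y)-t\big)\,\chi\Big(\frac{\ell^2}{t^2+y^2}\Big),\qquad\Phi(\ell,0,0)=0.$$
Then $\Phi$ is smooth on $\mathbb R^3\setminus\{0\}$ and positively homogeneous of degree one. Also $m$ is even in $t$, and $|m-t|\le2|t|$.

For orthonormal $e,w\in\mathbb R^d$, write
$$p=\langle x,e\rangle,\quad t=\langle x,w\rangle,\quad\rho=\sqrt{1+\|x\|^2},\quad y=\theta^2\rho,\quad\ell_\pm=p\pm\theta t-\theta\rho,$$
and set
$$F_\pm(x)=\ell_\pm+\theta\,\Phi(\ell_\pm,\pm t,y),\qquad q_\pm=\tfrac12F_\pm^2.$$
Both costs vanish exactly on
$$\mathcal X^*=\{x:\ p-\theta\rho+\theta m(t,y)=0\}.$$
Indeed, each of the conditions $F_\pm(x)=0$ and $x\in\mathcal X^*$ implies $|\ell_\pm|\le2\theta|t|$. The cutoff then equals one, and the two conditions coincide. So any assignment of $q_+$ and $q_-$ to the agents is $2f$-redundant. The point $\theta e/\sqrt{1-\theta^2}$ lies in $\mathcal X^*$ and the origin does not, so $r_0=\delta(0)\in(0,2\theta]$.

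*Step 2: the assumptions.* Let $Z=(\ell_\pm,\pm t,y)$. Then $\theta^2\rho\le\|Z\|\le C\rho$ and $\|DZ\|\le C$. For $j=2,3$ we have $\|D^jZ\|\le C\theta\rho^{1-j}\le C\theta\|Z\|^{1-j}$. Homogeneity gives $\|D^j\Phi(Z)\|\le C\|Z\|^{1-j}$ for $j\le3$. By the chain rule,
$$|F_\pm|\le C\|Z\|,\qquad\|\nabla F_\pm-e\|\le C\theta,\qquad\|D^jF_\pm\|\le C\theta\|Z\|^{1-j}\quad(j=2,3).$$
Hence $\|D^2q_\pm\|\le1+C\theta$ and $\|D^3q_\pm\|\le C\theta/\|Z\|\le C/r_0$.

For each $x$ there is a unique $\lambda$ with $x-\lambda e\in\mathcal X^*$, and $F_\pm(x)=(1+O(\theta))\lambda$. Every convex combination $q$ of $q_+$ and $q_-$ therefore satisfies
$$q(x)=(1+O(\theta))\lambda^2/2,\qquad\langle\nabla q(x),e\rangle=(1+O(\theta))\lambda.$$
Since $\delta(x)\le|\lambda|$, Assumption 2 holds with constant $\mu_0=1-C\theta$.

Choose $\theta$ so small that $\mu_0\ge1/2$, $\|\nabla F_\pm\|\le2$ and $(1+C\theta)/\mu_0\le\kappa$. The rescaled costs $(\mu/\mu_0)(r/r_0)^2q_\pm(r_0x/r)$ satisfy Assumptions 1 and 2 with the prescribed $L$ and $\mu$, and their initial distance is $r$. Their Hessians are $C_0\mu/r$-Lipschitz for a universal $C_0$, so Assumption 3 holds too. The conclusion is invariant under this rescaling, so we continue with $q_\pm$ and $r_0$.

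*Step 3: what one cost reveals.* On the open set $U=\{|t-\theta p|<y/10\}$,
$$\big|\theta\ell_+-(1+\theta^2)t+y\big|<y/10.\tag{11}$$
We claim that $F_+=\ell_+$ on $U$. If $t\ge y/4$, this holds because $m=t$. If $t<y/4$, then (11) gives $\theta|\ell_+|\ge\frac13\sqrt{t^2+y^2}$, so the cutoff vanishes.

Draw the orthonormal pair $(e,w)$ uniformly at random, and give every agent the cost $q_+$. Condition on the algorithm's randomness and on $e+\theta w$. This determines $\ell_+$, while the direction of $w-\theta e$ remains uniform in a subspace of dimension $d-1$. A uniform unit vector $u$ in a $k$-dimensional subspace obeys the standard bound $\mathbb P(|\langle x,u\rangle|>\sigma\|x\|)\le2e^{-k\sigma^2/2}$. So each fixed $x$ lies outside $U$ with probability at most $2e^{-(d-1)\theta^4/400}$.

Simulate the algorithm, up to its query budget, with all costs equal to $\ell_+^2/2$. Its queries and output are fixed under our conditioning. If $c$ is small enough in terms of $\theta$, a union bound puts all of them in $U$ with probability at least $11/12$. In that case the real run coincides with the simulation.

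Hence, with probability at least $2/3-1/12=7/12$, the real output lies in $U$ and satisfies $\delta(\hat x)\le\theta/20$. Then $|\ell_+(\hat x)|=|F_+(\hat x)|\le\theta/10$, and (11) gives $\langle\hat x,w\rangle\ge\theta^2/2$.

Let $\psi(x)$ be $\langle x,w\rangle$ truncated to $[-\theta^2/2,\theta^2/2]$. We have shown that $\mathbb E\psi(\hat x)\ge\theta^2/12$ when all agents hold $q_+$. By symmetry, $\mathbb E\psi(\hat x)\le-\theta^2/12$ when all hold $q_-$. So for some fixed pair $(e,w)$ these two expectations differ by at least $\theta^2/6$.

*Step 4: the attack.* Split the agents into $\lceil N/f\rceil\le2N/f$ groups of size at most $f$. Switch the groups from $q_+$ to $q_-$ one at a time. Some switch changes $\mathbb E\psi(\hat x)$ by at least $\theta^2f/(12N)$.

Declare that group Byzantine. The two runs then have the same honest costs, which are admissible by Step 2, and they differ only in the attack. Since $\psi$ is $1$-Lipschitz, every coupling of the runs satisfies
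$$\mathbb E\|\hat x-\hat x'\|\ge\frac{\theta^2f}{12N}\ge\frac{\theta}{24}\cdot\frac fN\,r_0.$$
Taking $c\le\theta/24$ completes the proof. ∎
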